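# Rank-perfect claw-free graphs and the strength of rank inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** A graph is rank-perfect if sign constraints and inequalities with 0/1 coefficients describe its stable set polytope. Line graphs are rank-perfect by Edmonds' theorem, but Giles and Trotter showed in 1981 that claw-free graphs need not be. We determine exactly which ones are. A connected claw-free graph is rank-perfect if and only if it has no induced odd antiwheel, and each induced $(\alpha p+1,p)$-circulant with $\alpha\ge2$, $p\ge3$ has the same clique cover number as the whole graph. This gives a polynomial-time recognition algorithm for claw-free graphs and a closed formula for the rank-perfect circulants (webs). For quasi-line graphs we also prove that the rank inequalities approximate the stable set polytope within a factor $21/20$, that this constant is attained, and that they can be separated in polynomial time. For claw-free graphs in general the best factor is $3/2$, and separating rank inequalities is NP-hard.

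**Keywords** Stable set polytope · Claw-free graphs · Rank-perfect graphs · Circulant graphs

**Mathematics Subject Classification** 90C57 · 05C69

## Preliminary

Graphs are finite and simple, and "$G$ contains $H$" refers to induced subgraphs. For $G=(V,E)$ and $T\subseteq V$, we write $\alpha(T)$ for the stability number of $G[T]$, and $x(T)=\sum_{v\in T}x_v$. The least number of cliques covering $V$ is $\theta(G)$. Stable sets are identified with their incidence vectors, whose convex hull is $STAB(G)$. The *rank inequalities* $x(T)\le\alpha(T)$ and the sign constraints $x\ge0$ define $RSTAB(G)$. The graph is *rank-perfect* [28] if the two polytopes coincide.

By a *facet* we mean a facet-defining inequality $cx\le b$ of $STAB(G)$ other than a sign constraint, up to positive scaling. Thus $c\ge0$ and $b>0$. A *root* is a stable set satisfying the inequality with equality. A valid inequality with $b>0$ is a facet exactly when its roots span $\mathbb R^V$. By sequential lifting [23], a facet for an induced subgraph extends to a facet for $G$, keeping its coefficients and right-hand side.

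For $p\ge1$ and $n\ge2p$, the *circulant* $C(n,p)$ has vertex set $\mathbb Z_n$, with two vertices adjacent when their circular distance is less than $p$. Its clique number is $p$, its stability number is $\lfloor n/p\rfloor$ and its clique cover number is $\lceil n/p\rceil$. An *odd antiwheel* is the complement of an odd cycle of length at least five, plus a vertex adjacent to all the others.

## 1 Introduction

Edmonds' description of the matching polytope [7] shows that line graphs are rank-perfect. The algorithmic side of matching theory extends to claw-free graphs [17,19], but rank-perfection does not. Giles and Trotter [13] found non-rank facets even for *quasi-line* graphs, in which every neighborhood is covered by two cliques.

The rank facets have since been studied closely. Galluccio and Sassano [11] determined the minimal ones for claw-free graphs: apart from those inherited from matchings, they come from the circulants $C(\alpha p+1,p)$ with $p\ge3$. Oriolo and Stauffer [21] described all rank facets of fuzzy circular interval graphs, with a view to separation algorithms. Starting from their work, we ask when the rank inequalities suffice, how much they lose when they do not, and whether they can be separated efficiently.

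Partial answers to the first question are known. Connected quasi-line graphs that are not fuzzy circular interval graphs are rank-perfect [2]. The facets of the others are clique family inequalities [8,20], and they are associated with induced circulants [22,26]. Sufficient conditions for such inequalities to be facets are given in [22]. The circulants themselves are rank-perfect for $p\le3$ [4,27]. They can have facets with arbitrarily large coefficients [16], and for each $p\ge4$ only finitely many are rank-perfect [24]. We know of no earlier characterization of rank-perfect claw-free graphs. Our main result is the following.

**Theorem 1** *For a connected claw-free graph $G$, the following are equivalent.*

- (a) *$G$ is rank-perfect.*
- (b) *$G$ contains no odd antiwheel, and $\theta(G)=\alpha+1$ whenever $G$ contains $C(\alpha p+1,p)$ with $\alpha\ge2$ and $p\ge3$.*
- (c) *$G$ contains no odd antiwheel, and it does not contain both $C(\alpha p+1,p)$ and $C(n,q)$ with $\alpha\ge2$, $p\ge3$, $q\ge1$ and $n>(\alpha+1)q$.*

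The relative position of the two circulants in (c) plays no role. The theorem follows from a finer one, which tells exactly which coefficients and right-hand sides occur in the non-rank facets of a given connected quasi-line graph (Theorem 6). It implies that, for $p\ge2$, the circulant $C(n,p)$ is rank-perfect if and only if $(p-1)(3\lceil n/p\rceil-5)<2n$ (Corollary 2).

For the second question, clique inequalities are known to approximate $STAB(G)$ within a factor $3/2$ when $G$ is quasi-line [3]. For arbitrary graphs, even rank inequalities give no constant factor [6].

**Theorem 2** *If $G$ is quasi-line, then $RSTAB(G)\subseteq\frac{21}{20}STAB(G)$. The constant is attained by a quasi-line graph on 14 vertices.*

As to the third question, separation over $STAB(G)$ is polynomial for claw-free graphs [10,14]. When such a routine returns a non-rank inequality, however, it does not tell us whether a rank inequality is violated.

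**Theorem 3** *There are polynomial-time algorithms that* (i) *decide whether a claw-free graph is rank-perfect, and* (ii) *given a quasi-line graph and a rational $x\ge0$, find a rank inequality violated by $x$ or report that there is none.*

Section 2 reduces these problems to circular interval graphs. Sections 3 and 4 treat that class and form the core of the paper. The three theorems are proved in Sects. 5, 6 and 7. Proposition 3 shows that Theorems 2 and 3(ii) do not carry over to claw-free graphs (the latter unless P = NP).

## 2 Quasi-line graphs and circular interval graphs

In a *circular interval graph* the vertices are points of a circle, and two of them are adjacent when they lie in a common member of a given family of intervals. Using a line instead of a circle gives the *linear interval graphs*.

A *strip* is a linear interval graph with two possibly empty *end cliques*, one an initial and one a final segment of its vertices. A *composition of strips* is obtained from disjoint strips by partitioning their end cliques into groups and turning the union of each group into a clique, called a *hub*.

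**Definition 1** Two disjoint cliques $A,B$ form a *nonlinear pair* if:

- (i) each vertex outside $A\cup B$ is adjacent to all or none of $A$, and to all or none of $B$;
- (ii) there are $a_1,a_2\in A$ and $b_1,b_2\in B$ such that $a_1b_1,a_2b_2$ are edges and $a_1b_2,a_2b_1$ are not.

We use two known theorems. The wording of the structural part of the first follows [15].

**Theorem 4** [2] *A connected quasi-line graph with no nonlinear pair is a circular interval graph or a composition of strips. Compositions of strips are rank-perfect.*

**Theorem 5** [27] *If $p$ does not divide $n$, then $x(\mathbb Z_n)\le\lfloor n/p\rfloor$ is a facet for $C(n,p)$. For $p,p'\ge2$, the circulant $C(n,p)$ contains $C(n',p')$ if and only if $n'p\le np'$ and $n'(p-1)\ge n(p'-1)$.*

We remove nonlinear pairs in two ways. To *thin* a pair is to delete one of the edges $a_1b_1,a_2b_2$; deleting edges in this way is an idea from [8]. To *shrink* a pair is to delete all its vertices except $a_1,a_2,b_1$. The next two lemmas are proved in Appendices A and B.

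**Lemma 1** *Let $G'$ arise from a connected quasi-line graph $G$ by thinning or shrinking a nonlinear pair. Then $G'$ is connected and quasi-line, $\theta(G')=\theta(G)$, and the two graphs contain the same circulants $C(n,p)$ with $n>2p\ge4$.*

**Lemma 2** *A composition of strips contains no $C(n,p)$ with $n>2p\ge6$.*

Shrinking pairs until none is left gives the following.

**Corollary 1** *Let $G$ be a connected quasi-line graph containing $C(n,p)$, with $n>2p\ge6$. Then $G$ contains a circular interval graph $G_0$ that contains $C(n,p)$ and has $\theta(G_0)=\theta(G)$.*

## 3 A useful tool: circulants as directed cycles

In this section and the next, $G=(V,E)$ is a circular interval graph on $m$ vertices that is not complete. Number the vertices clockwise, and let an integer $v$ stand for the vertex $v \bmod m$. Let $f(v)-1$ be the farthest vertex reached from $v$ by moving clockwise inside one interval, with $f(v)=v+1$ if $v$ lies in no interval. Then $f:\mathbb Z\to\mathbb Z$ is nondecreasing, $f(v+m)=f(v)+m$ and $v<f(v)<v+m$. For $u<v<u+m$,

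$$uv\in E\iff v<f(u)\ \text{ or }\ u+m<f(v).\tag{1}$$

The sets $[v,f(v))$ and $K_j=\{v:v\le j<f(v)\}$ are cliques of consecutive vertices, and each edge lies in some $K_j$. Put

$$P=\{x\ge0:\ x(K_j)\le1\text{ for all }j\},\qquad P_k=\{x\in P:\ x(V)=k\}.$$

**Lemma 3** [1,8,12] *For every integer $k$, the vertices of $P_k$ are stable sets.*

*Proof* Take the partial sums $X_j=x_1+\dots+x_j$ as variables, with $X_0=0$ and $X_m=k$. Each constraint bounds a difference of two of them by an integer, so the system is totally unimodular. □

### 3.1 Steps, jumps and tracks

Digraphs of the following kind are standard for circular-ones systems [1,8]. Let $D$ have node set $\mathbb Z_m$ and two arcs leaving each node $v$. The *step* at $v$ goes to $v+1$ and has length $1$. The *jump* at $v$ goes to $f(v)$ and has length $f(v)-v$. We follow walks on $\mathbb Z$ when convenient. A closed walk of length $qm$ has *winding number* $q$. A *cycle* is a closed walk that repeats no node. By (1), the stable sets correspond to the closed walks of winding number one, a walk giving the set of tails of its jumps.

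Given $x\in P$, put flow $x_v$ on the jump at $v$ and flow $1-x(K_j)$ on the step at $j$. The total flow passing between $j$ and $j+1$ is then $1$ for every $j$, so this is a circulation. Conversely, every nonnegative circulation with this total arises from a point of $P$. A closed walk $Q$, divided by its winding number, therefore gives a point $x^Q\in P$. By flow decomposition, $P$ is the convex hull of the points given by cycles.

**Definition 2** For $n,p\ge1$, an *$(n,p)$-track* is an integer sequence $(w_s)_{s\in\mathbb Z}$ such that, for all $s$,

$$w_{s+n}=w_s+m,\qquad w_{s+p-1}<f(w_s)\le w_{s+p}.\tag{2}$$

A track is strictly increasing, because $f(w_s)\le w_{s+p}<f(w_{s+1})$. It thus has $n$ distinct vertices.

**Lemma 4** (i) *The tails of the jumps of a cycle with $n\ge1$ jumps and winding number $p$ form an $(n,p)$-track, and $\gcd(n,p)=1$. Every track with $\gcd(n,p)=1$ arises in this way.*

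(ii) *For $n\ge2p$, a set induces $C(n,p)$ if and only if it is the vertex set of an $(n,p)$-track.*

*Proof* (i) List the integers representing the tails in increasing order as $(w_s)$. A cycle leaves each of its nodes by only one arc, so after the jump at $w_s$ its next jump is at the first $w_t\ge f(w_s)$. The map $s\mapsto t$ is nondecreasing, commutes with adding $n$, and permutes the residues modulo $n$ cyclically. It is therefore an increasing bijection of $\mathbb Z$, that is, a shift by some $q$, and $q$ is coprime to $n$. Since $n$ jumps lead from $w_s$ to $w_s+qm$, we have $q=p$. Conversely, given a track, jump at $w_s$, step to $w_{s+p}$, and repeat.

(ii) A track induces $C(n,p)$ by (1) and (2). Conversely, list an induced $C(n,p)$ in increasing order as $(w_s)$. The $2p-2$ neighbors of $w_s$ in the circulant lie in the cliques $K_{w_s}$ and $[w_s,f(w_s))$. Both cliques contain $w_s$, so each holds at most $p-1$ of these neighbors, and hence exactly $p-1$. This gives (2). □

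**Lemma 5** *Let $k\ge2$.*

- (i) *If $f^k(v)\ge v+m$ for some $v$, then $\mathbb Z$ splits into consecutive, possibly empty, intervals $J_i$ that are cliques and satisfy $J_{i+k}=J_i+m$. In particular $\theta(G)\le k$.*
- (ii) *Otherwise $D$ has a cycle $Z$ that consists of jumps only and has $x^Z(V)>k$. Moreover, $G$ contains some $C(n',p')$ with $n'>kp'$, and $\theta(G)>k$.*

*Proof* (i) Cut $[v,v+m)$ at the points $\min\{f^i(v),v+m\}$ for $0<i<k$, and extend periodically.

(ii) Following jumps from any node, we reach a cycle $Z$, say with $n'$ jumps and winding number $p'$. For $v$ on $Z$ we have $f^{kp'}(v)<v+p'm=f^{n'}(v)$, so $n'>kp'$. Now apply Lemma 4. □

### 3.2 The inequality associated with a track

Fix an $(n,p)$-track with $\gcd(n,p)=1$. Let $W$ be its vertex set and $\Gamma$ its cycle, and put

$$\alpha=\lfloor n/p\rfloor,\qquad k=\alpha+1,\qquad d=kp-n.$$

We call $(d,\alpha)$ the *type* of the track, and also of $C(n,p)$ when $n\ge2p$. Types are defined only for coprime $n$ and $p$. Note that $1\le d\le p$, and that $d\ge2$ forces $p>d$.

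The nodes of $\Gamma$ are those of the intervals $I_s=[f(w_{s-p}),w_s]$, and $\Gamma$ passes from $I_s$ to $I_{s+p}$. Define $\varphi(v)=s$ for $w_{s-1}<v\le w_s$, so that $\varphi(v+m)=\varphi(v)+n$. Call the step at a vertex of $W$ an *exit*. An exit increases $\varphi$ by one, and every other step leaves $\varphi$ unchanged. If $\varphi(v)=s$, then

$$w_{s+p-2}<f(w_{s-1})\le f(v)\le f(w_s)\le w_{s+p}.$$

Hence the jump at $v$ increases $\varphi$ by $p$ or by $p-1$. Let $T$ and $U$ be the sets of vertices of the first and second kind. Then $W\subseteq T$, and the display gives the following.

**Fact 1** *The cycle $\Gamma$ uses no exit and no $U$-jump. The jump at $u\in U$ ends in $I_{\varphi(u)+p-1}$, hence on $\Gamma$.*

Let $e(x)\ge0$ be the total flow of $x\in P$ on the exits. Along a closed walk of winding number $q$, the function $\varphi$ increases by $qn$. Dividing by $q$ and taking convex combinations, we obtain

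$$p\,x(V)-x(U)+e(x)=n\qquad\text{for all }x\in P.\tag{3}$$

A stable set $S$ with $|S|\ge k$ therefore has $|S\cap U|\ge d+p(|S|-k)\ge d(|S|-\alpha)$. It follows that

$$d\,x(T)+(d-1)\,x(U)\le d\alpha\tag{4}$$

is valid for $STAB(G)$, smaller stable sets satisfying it trivially. This is the clique family inequality [20] of the cliques $K_{w_s}$, the family used by Stauffer [26].

## 4 The key ingredient: which circulants produce non-rank facets

### 4.1 From a circulant to a facet

**Proposition 1** *Suppose that $G$ has a track of type $(d,\alpha)$ with $d,\alpha\ge2$, and that $\theta(G)>\alpha+1$. Then there is a nonempty $U'\subseteq U$ such that (4), restricted to $T\cup U'$, is a facet for $G[T\cup U']$.*

*Proof* Take $Z$ from Lemma 5(ii) and put $z=x^Z$. Since $Z$ has no steps, $e(z)=0$, and (3) gives $z(U)>d$. Let $U'=\{u\in U:z_u>0\}$. The two claims below show that the roots contained in $T\cup U'$ span $\mathbb R^{T\cup U'}$.

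**Claim 1** *The roots contained in $T$ span $\mathbb R^T$.*

Those contained in $W$ span $\mathbb R^W$ by Theorem 5. Let $v\in T\setminus W$ and $s=\varphi(v)$. The set $\{v,w_{s+p},\dots,w_{s+(\alpha-1)p}\}$ is stable, because $f(v)\le w_{s+p}$ and $w_{s+\alpha p}\le w_{s-1}+m<v+m$. It is a root whose only vertex outside $W$ is $v$. *(end of the claim)*

**Claim 2** *The projections onto $\mathbb R^{U'}$ of the roots contained in $T\cup U'$ span $\mathbb R^{U'}$.*

Let $F$ be the face of $P$ defined by $e(x)=0$ and $x(U\setminus U')=0$. It contains $z$ and $x^\Gamma$, and $x^\Gamma(V)=n/p<k<z(V)$. By Lemma 3 and (3), $F\cap P_k$ is the convex hull of stable sets $S\subseteq T\cup U'$ with $|S|=k$ and $|S\cap U|=d$. These are roots. It is thus enough to show that the span $L$ of the projection of $F\cap P_k$ is $\mathbb R^{U'}$.

The segment from $x^\Gamma$ to $z$ meets $P_k$ in an interior point. As $x^\Gamma$ vanishes on $U$, the projection of $z$ lies in $L$.

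Now let $u\in U'$. Follow $Z$ from the head of the $U$-jump that precedes the jump at $u$ (possibly the same jump) to the head of the jump at $u$. Both ends lie on $\Gamma$ by Fact 1, so we can close the walk along $\Gamma$. By going round $\Gamma$ sufficiently often, we obtain a closed walk $Q$ with $x^Q(V)<k$. It has no exit, and its only $U$-jump is the one at $u$. Hence $x^Q\in F$, and its projection is a positive multiple of the unit vector of $u$. The segment from $x^Q$ to $z$ meets $P_k$ in an interior point, so this unit vector lies in $L$. *(end of the claim)* □

### 4.2 From a facet to a circulant

That non-rank facets come from circulants is known [22,26]. We include a short exchange argument for it, because we need the resulting description of the roots to derive the condition on $\theta(G)$.

**Proposition 2** *Every non-rank facet of $STAB(G)$ is the inequality (4) of a track of some type $(d,\alpha)$, where $U\ne\emptyset$, $2\le d\le\alpha$ and $\theta(G)>\alpha+1$.*

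*Proof* Let the facet be $cx\le b$ and put $M=\max\{cx:x\in P\}$. Then $M>b$, since otherwise the inequality would define a facet of $P$ and so be a clique inequality.

For a walk $Q$ of length $\ell$, let $c(Q)$ be the sum of $c_v$ over its jumps, and call $c(Q)-M\ell/m$ its *excess*. Every closed walk has excess at most zero, and some cycle has excess zero. Call an arc *tight* if it lies on a closed walk of excess zero. A cycle of tight arcs has excess zero. Indeed, add up closed walks of excess zero through each of its arcs and remove the cycle. The remainder decomposes into cycles, so its excess is at most zero.

Walk along tight arcs, always taking the step if it is tight and the jump otherwise. We reach a cycle $\Gamma$ with $cx^\Gamma=M>0$. It has jumps, so it defines a track, for which we use the notation of Sect. 3.2. By construction, *no exit is tight*.

By Lemma 3, $cx\le b$ holds on $P_j$ for every integer $j$. Hence $x^\Gamma(V)=n/p$ is not an integer. Moreover, every root has size $\alpha$ or $k$. Otherwise the segment from the root to $x^\Gamma$ would meet $P_\alpha$ or $P_k$ in a point of value greater than $b$.

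**Claim 3** *The closed walk of a root does not use both an exit and a $U$-jump.*

Suppose it does. Then it has a subwalk $R$ that begins with the exit at some $w_s$, ends with a $U$-jump, and has no exit or $U$-jump in between. If $R$ has $t$ jumps, it increases $\varphi$ by $1+tp-1$, so by Fact 1 it ends in $I_{s+tp}$. There is thus a walk $R'$ along $\Gamma$ with the same ends and the same length as $R$.

Replacing $R$ by $R'$ in the root gives a closed walk of winding number one, that is, a stable set. Therefore $c(R')\le c(R)$. Now replace $R'$ by $R$ in a sufficiently long repetition of $\Gamma$. The resulting closed walk has excess at least zero, hence zero, and it uses an exit. This is a contradiction. *(end of the claim)*

Let $S$ be a root. If $|S|=\alpha$, then (3) gives $e(S)-|S\cap U|=n-\alpha p>0$, so $S\cap U=\emptyset$. If $|S|=k$, then $|S\cap U|-e(S)=d>0$, so $S$ has no exit and $|S\cap U|=d$. In both cases $S$ satisfies (4) with equality. As the roots span $\mathbb R^V$ and $T\ne\emptyset$, the facet is (4), and $\alpha\ge1$. Since it is not a rank inequality, $d\ge2$ and $U\neq\emptyset$. In particular some root has size $k$.

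**Claim 4** *Case* (i) *of Lemma 5 does not occur.*

Suppose it does, and put $\sigma(v)=\varphi(v)-ip$ for $v\in J_i$. Then $\sigma(v+m)=\sigma(v)-d$, so $\sigma$ is well defined on $V$ modulo $d$. Let $U_j=\{u\in U:\sigma(u)\equiv j \pmod d\}$.

A root of size $k$ has exactly one vertex $s_i$ in each $J_i$. As it has no exit, $\sigma(s_{i+1})$ equals $\sigma(s_i)-1$ if $s_i\in U$, and $\sigma(s_i)$ otherwise. Its $d$ vertices in $U$ therefore lie one in each of $U_0,\dots,U_{d-1}$. Roots of size $\alpha$ avoid $U$. So all roots satisfy the nontrivial equation $x(U_0)=x(U_1)$, although they span $\mathbb R^V$. *(end of the claim)*

Lemma 5(ii) now gives $\theta(G)>k$ and a point $z\in P$ with $z(V)>k$. By (3), $(p-1)z(V)\le n$. Hence $(p-1)k<kp-d$, that is, $d\le\alpha$. □

## 5 The non-rank facets of quasi-line graphs and the rank-perfect claw-free graphs

**Lemma 6** *Every non-rank facet for a connected quasi-line graph $G$ is also a facet for a circular interval graph $G'$ obtained from $G$ by repeated thinning.*

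*Proof* Let $cx\le b$ be the facet and $(A,B)$ a nonlinear pair. The edges $a_1b_1,a_2b_2$ have the same total $c$-weight as the non-edges $a_1b_2,a_2b_1$. Delete the lighter edge. In any new stable set, the ends of this edge can be replaced by those of the heavier non-edge, which gives a stable set of $G$. So the inequality stays valid, and it keeps its roots. Repeat until no nonlinear pair is left, and apply Lemma 1 and Theorem 4. □

Say that a facet has *type* $(d,\alpha)$ if it has the form (4) for some partition of $V$ into nonempty sets $T$ and $U$.

**Theorem 6** *Let $G$ be a connected quasi-line graph. Every non-rank facet has a type $(d,\alpha)$ with $d,\alpha\ge2$. For integers $d,\alpha\ge2$, a facet of type $(d,\alpha)$ exists if and only if $G$ contains a circulant of type $(d,\alpha)$ and $\theta(G)>\alpha+1$.*

*Proof* Given a non-rank facet, apply Proposition 2 and Lemma 4(ii) to the graph $G'$ of Lemma 6. The facet has a type $(d,\alpha)$, the graph $G'$ contains a circulant of that type, and $\theta(G')>\alpha+1$. Lemma 1 transfers the last two statements to $G$. The type is determined by the ratios of the coefficients and the right-hand side.

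Conversely, a circulant of type $(d,\alpha)$ has $n>2p\ge6$. Apply Proposition 1 to the graph $G_0$ of Corollary 1, and lift the resulting facet to $G$. The lifted facet has right-hand side $d\alpha$, and both $d$ and $d-1$ occur among its coefficients. It is therefore non-rank, and its type must be $(d,\alpha)$. □

*Proof of Theorem 1* A claw-free graph with no odd antiwheel is quasi-line. Otherwise the complement of some neighborhood contains an induced odd cycle, which yields a claw or an odd antiwheel.

(a) ⇒ (b). An odd antiwheel with center $v$ and remaining vertices $C$ has the non-rank facet $x(C)+2x_v\le2$, obtained by lifting $x(C)\le2$. So $G$ contains none, and it is quasi-line. The circulant $C(\alpha p+1,p)$ has type $(p-1,\alpha)$ and clique cover number $\alpha+1$. If $G$ contains it, with $\alpha\ge2$ and $p\ge3$, then Theorem 6 forces $\theta(G)=\alpha+1$.

(b) ⇒ (c). If $G$ contains $C(n,q)$ with $n>(\alpha+1)q$, then $\theta(G)>\alpha+1$.

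(c) ⇒ (a). The graph is quasi-line. Suppose it has a non-rank facet, of type $(d,\alpha)$. By Theorem 6, $\theta(G)>\alpha+1$ and $G$ contains $C(\alpha p+r,p)$ with $1\le r=p-d\le p-2$. By Corollary 1 and Lemma 5, $G$ also contains some $C(n,q)$ with $n>(\alpha+1)q$.

To contradict (c), we show that $C(\alpha p+r,p)$ contains $C(\alpha p'+1,p')$ for $p'=\max\{3,\lceil p/r\rceil\}$. The conditions of Theorem 5 read

$$p\le rp',\qquad r(p'-1)\le\alpha(p-p')+p-1.$$

The first is clear. If $p'=\lceil p/r\rceil$, the second holds because $r(p'-1)\le p-1$ and $p'\le p$. If $p'=3$, it holds because $2r\le(p-3)+(p-1)$. □

**Corollary 2** *For $p\ge2$ and $n\ge2p$, the circulant $C(n,p)$ is rank-perfect if and only if*

$$(p-1)\bigl(3\lceil n/p\rceil-5\bigr)<2n.$$

*Proof* Put $\theta=\lceil n/p\rceil$. By Theorems 1 and 5, rank-perfection fails exactly when there are $2\le\alpha\le\theta-2$ and $q\ge3$ with

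$$\frac{\alpha q+1}{q}\le\frac np\qquad\text{and}\qquad\frac{\alpha q+1}{q-1}\ge\frac n{p-1}.$$

If $\theta\le3$, there is no such $\alpha$, and the stated inequality holds. Let $\theta\ge4$. The first condition is automatic, since $\alpha+1<n/p$. The left side of the second is largest for $q=3$ and $\alpha=\theta-2$, where it equals $(3\theta-5)/2$. □

For $p\le3$ the inequality always holds, in agreement with [4]. For $p=4$ it first fails at $n=33$ and last holds at $n=56$.

## 6 The strength of the rank inequalities

*Proof of Theorem 2* We may assume that $G$ is connected. We must show that a point $x\in RSTAB(G)$ exceeds no non-rank facet by more than $1/20$ of its right-hand side. Deleting edges enlarges $RSTAB$. By Lemma 6 and Proposition 2, we may thus assume that $G$ is a circular interval graph and that the facet is (4), with $2\le d\le\alpha$. Put

$$r=p-d,\qquad\mu=x(V)-\alpha,\qquad\Delta=d\mu-x(U).$$

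Then $\Delta$ is the amount by which $x$ violates (4). We bound it in two ways.

Since $x\in P$, identity (3) gives $x(U)\ge p\mu-r$. Hence

$$\Delta\le r(1-\mu).\tag{5}$$

For the second bound we average $n$ rank inequalities. Put

$$p'=\lceil p/d\rceil,\qquad n'=kp'-1,\qquad j=dp'-p,\qquad h=j(k-d).$$

As $\gcd(p,d)=1$, we have $1\le j\le d-1$. Direct calculation gives $n'p=p'n+j$ and $d(n'-j)=n+h$. For $t=0,\dots,n-1$, define

$$\psi_t(v)=\Bigl\lfloor\frac{n'\varphi(v)+t}{n}\Bigr\rfloor,\qquad R_t=\{v\in V:\ \psi_t(f(v))-\psi_t(v)<p'\}.$$

The function $\psi_t$ is nondecreasing, and $\psi_t(v+m)=\psi_t(v)+n'$. A stable set $S$ avoiding $R_t$ therefore satisfies $p'|S|\le n'<kp'$. Thus $\alpha(V\setminus R_t)\le\alpha$, and so $x(R_t)\ge\mu$.

A $T$-jump increases $n'\varphi$ by $p'n+j$, so $R_t\subseteq U$. A $U$-jump increases $n'\varphi$ by $p'n-(n'-j)$. Hence $u\in U$ lies in $R_t$ only if $(n'\varphi(u)+t)\bmod n<n'-j$, which holds for at most $n'-j$ values of $t$. Summing over $t$ gives $(n'-j)\,x(U)\ge n\mu$, that is,

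$$\Delta\le\frac{dh}{n+h}\,\mu.\tag{6}$$

Eliminating $\mu$ from (5) and (6), we get

$$\frac{\Delta}{d\alpha}\le\frac1\Lambda,\qquad\text{where }\ \Lambda=\frac{\alpha p}{r}+\frac{\alpha n}{h}.$$

Now $h\le(d-1)(\alpha+1-d)\le\alpha^2/4$ and $n>\alpha p$, so $\alpha n/h>4p$. This gives $\Lambda>20$ for $p\ge5$. Otherwise $(p,d)$ is $(3,2)$ or $(4,3)$, so $r=1$ and $\Lambda>(\alpha+4)p$. This exceeds $20$ unless $p=3$ and $\alpha=2$. In that case $n=7$, $h=1$ and $\Lambda=6+14=20$.

For sharpness, take the circular interval graph on $\mathbb Z_{14}$ with intervals $\{v,\dots,v+4\}$, $v$ even. Consecutive vertices of a stable set are at distance at least $4$, and at least $5$ if one of them is even. So a stable set has at most three vertices, and a stable triple has at most one even vertex. Hence

$$2x(\text{even})+x(\text{odd})\le4$$

is valid. Inequalities of this shape go back to [13]; see [21, Fig. 5].

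The graph is a spanning subgraph of $C(14,5)$, so its cliques have at most five vertices. Each vertex lies in at most two of the seven stable triples $\{u,u+4,u+9\}$, $u$ odd, so every set of eleven vertices includes one of them. The constant vector $1/5$ therefore lies in $RSTAB$. Its value on the left side above is $\frac{21}{5}=\frac{21}{20}\cdot4$. □

Let $\chi_f$ denote the fractional chromatic number, and let $\rho(G)=\max_{T\ne\emptyset}|T|/\alpha(T)$ be the Hall ratio. Applying Theorem 2 to the constant vector $1/\rho(G)$ gives the following.

**Corollary 3** *Every quasi-line graph satisfies $\chi_f(G)\le\frac{21}{20}\rho(G)$, with equality for the graph above.*

For claw-free graphs the picture is different, as follows quickly from known results.

**Proposition 3** *The least $\lambda$ such that $RSTAB(G)\subseteq\lambda\,STAB(G)$ for all claw-free $G$ is $3/2$. Separating rank inequalities is NP-hard for claw-free graphs.*

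*Proof* Let $x\in RSTAB(G)$ be rational, with $Mx$ integral, and replace each vertex $v$ by a clique of size $Mx_v$. In the new graph, cliques have at most $M$ vertices. Closed neighborhoods have at most $2M$ vertices, because $G$ is claw-free. In any graph, $\chi_f$ is at most the average of the clique number and the largest size of a closed neighborhood [18]. So $\chi_f\le3M/2$, which means that $x\in\frac32STAB(G)$.

Now let $H$ be a triangle-free graph on $m$ vertices, and let $0\le t\le m$. Let $G$ be the complement of $H$ plus a universal vertex $v$. Then $\alpha(G)\le2$, so $G$ is claw-free. Put $x_v=1-t/m$, and $x_u=1/m$ elsewhere. Since $x(V)\le2$, only clique inequalities can be violated, and so $x\in RSTAB(G)$ if and only if $\alpha(H)\le t$. This is NP-hard to decide [25].

Finally, take $t=\alpha(H)$. The valid inequality $2x_v+x(V(H))\le2$ has left side $3-2t/m$ at $x$, and $t/m$ can be made arbitrarily small [9]. □

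## 7 Recognition and separation

*Proof of Theorem 3* In both parts we treat each component separately. In part (i) we first test whether the graph is quasi-line. If it is not, then it contains an odd antiwheel and is not rank-perfect.

Nonlinear pairs can be found in polynomial time. Start from each possible choice of $A=\{a_1,a_2\}$ and $B=\{b_1,b_2\}$. An outside vertex with both a neighbor and a non-neighbor in one of the two sets is forced into the other. When no vertex is forced, check that both sets are cliques.

Shrink pairs until none is left. Test whether the resulting graph $G_0$ is a circular interval graph, and if so find a model [5]. If $G_0$ is complete or is not a circular interval graph, then it is rank-perfect, in the latter case by Theorem 4.

(i) By Theorem 1(b) and Lemma 1, $G$ is rank-perfect if and only if $G_0$ is. So assume that $G_0$ is as in Sect. 3. Consider all $\alpha\ge2$ and $p\ge3$ with $n=\alpha p+1\le m$. Lemma 5 decides whether $\theta(G_0)>\alpha+1$. It remains to decide whether an $(n,p)$-track exists.

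With $g(j)=\min\{v:f(v)>j\}$, the inequalities in (2) become

$$w_{s+p}\ge f(w_s),\qquad w_s\ge g(w_{s+p-1}).$$

If there is a solution, there is one with $0\le w_0,\dots,w_{n-1}<2m$. Start with these $n$ values equal to zero, extended by $w_{s+n}=w_s+m$. While a constraint is violated, raise its left side, with all its periodic copies, to meet the right side. Since $f$ and $g$ are nondecreasing, we stay below every such solution. After at most $2mn$ raises, either we have a track or some value has reached $2m$, in which case no track exists.

(ii) We carry $x$ along while shrinking. For a pair $(A,B)$, let $\kappa$ be the largest weight of a clique in $A\cup B$. This is a stable set problem in a bipartite graph. Give $b_1,a_1,a_2$ the nonnegative weights

$$x(B),\qquad\kappa-x(B),\qquad x(A)+x(B)-\kappa,$$

respectively. The value $\alpha(T)$ depends only on $T\setminus(A\cup B)$ and on three conditions: whether $T$ meets $A$, whether it meets $B$, and whether it includes a non-edge between them. It is monotone in each condition.

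In both graphs, the heaviest subset of $A$, the heaviest subset of $B$, the heaviest clique in $A\cup B$ and the whole pair weigh $x(A)$, $x(B)$, $\kappa$ and $x(A)+x(B)$, respectively. So a set in either graph converts into a set in the other with no smaller weight and no larger stability number. It therefore suffices to separate in $G_0$.

If $G_0$ is complete or is not a circular interval graph, we look for a violated facet of $STAB(G_0)$. This takes polynomial time by [14, Sect. 6.5] and [17,19], and every facet is a rank inequality.

Otherwise, give the step at $v$ cost $x_v$ and give the jumps cost zero. Fix $k\in\{1,\dots,m\}$. Call a closed walk *admissible* if it has at most $m$ arcs, and its number $n$ of jumps and its winding number $p$ satisfy $n<kp$. We claim that the least cost of an admissible walk equals

$$\min\{x(V\setminus T):\ \alpha(T)<k\}.$$

Given an admissible walk, let $T$ be the set of vertices whose step it does not use. Its cost is at least $x(V\setminus T)$. Each vertex of $T$ lies in $p$ of the $n$ cliques $[v,f(v))$ given by its jumps, so $\alpha(T)\le n/p<k$.

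Conversely, let $\alpha(T)<k$. Jump at the nodes of $T$ and step at the others, until a cycle is reached. Its cost is at most $x(V\setminus T)$. If it has jumps, they form an $(n,p)$-track in $T$, which includes the stable set $\{w_{ip}:0\le i<\lfloor n/p\rfloor\}$. So $n<kp$ in every case, and the claim follows.

A cheapest admissible walk is found by dynamic programming over the starting node, the number of arcs, the number of jumps and the total length, which is at most $m^2$. For each $k$ we thus obtain a heaviest set $T$ with $\alpha(T)\le k-1$, and we check whether $x(T)>k-1$. □

We leave open the complexity of separating rank inequalities for connected claw-free graphs of stability number at least four that are not quasi-line.

## A Proof of Lemma 1

In both graphs, the two cliques are joined by at least one edge and at least one non-edge, and their neighborhoods outside the pair are the same. In particular $G'$ is connected.

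*Quasi-line.* Shrinking gives an induced subgraph, so consider deleting $a_1b_1$. Only the neighborhoods of vertices adjacent to both $a_1$ and $b_1$ need checking.

Let $w$ be $a_1$, or $b_1$, or an outside vertex adjacent to all of $A\cup B$. In $G$, the vertex $w$ has two nonadjacent neighbors, one in $A$ and one in $B$. A cover of its neighborhood by two cliques therefore splits its outside neighbors into sets $X,Y$ such that $A\cup X$ and $B\cup Y$ are cliques. These remain cliques in $G'$. Every vertex to be checked has the same outside neighbors as some such $w$, so the corresponding two cliques cover its neighborhood.

*Clique covers.* Take a partition of either graph into cliques, and a non-edge $ab$ between $A$ and $B$. Move all of $A$ into the clique of $a$ and all of $B$ into the clique of $b$. The new partition uses no edge between $A$ and $B$, so it transfers to the other graph.

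*Circulants.* We show that an induced $C(n,p)$ with $n>2p\ge4$, in either graph, has at most one vertex in each of $A$ and $B$. These vertices can then be replaced by vertices of the other graph with the same adjacency.

Suppose not. Choose two vertices $i$ and $i+t$ of the circulant in the same clique of the pair, with $1\le t\le p-1$ and $t$ as large as possible. Say they lie in $A$. Each of $i+p$ and $i+t-p$ is adjacent to exactly one of them, so both lie in $B$. They are distinct, as $0<2p-t<n$, and hence adjacent. Since $2p-t>p$, their circular distance must be $n-2p+t$. This is greater than $t$, a contradiction. □

## B Proof of Lemma 2

Induced subgraphs of compositions are compositions, so suppose that $C(n,p)$ itself is one. For a vertex $u$, consecutive terms of

$$u+1,\ u-(p-1),\ u+2,\ u-(p-2),\ \dots,\ u+(p-1),\ u-1$$

are nonadjacent, because $n>2p$. The neighborhood of $u$ thus has a unique partition into two cliques, namely its $p-1$ predecessors and its $p-1$ successors.

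Let $u$ be the first vertex of a nonempty strip with initial clique $X$ and final clique $Y$. If $u\notin Y$, let $K$ consist of $u$ and its neighbors in the strip. If $u\in Y$, then $Y$ is the whole strip, and we let $K$ be the hub of $Y$. In both cases $K$ is a clique that includes $X\cup\{u\}$.

The closed neighborhood of $u$ is not a clique. So $X\ne\emptyset$, and the closed neighborhood is $K\cup H$, where $H$ is the hub of $X$. It has $2p-1$ vertices, while $|K|,|H|\le p$. Hence $K\cap H=\{u\}$ and $X=\{u\}$. By the uniqueness above, $H$ consists of $p$ consecutive vertices of the circulant, with $u$ at one end.

The same argument applies to last vertices and final cliques. Thus every nonempty end clique is a single vertex lying at an end of its hub. But $H$ is a union of end cliques and has $p\ge3$ vertices, a contradiction. □
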